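\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{goal}{Goal}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ALG}{\textsc{ALG}}

\title{A short proof of the $1/3$ barrier\\ for the learning-augmented secretary problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the secretary problem with predicted candidate values.
Choo and Ling \cite{CL24} showed that a 1-consistent algorithm cannot be better than $(1/3+o(1))$-robust, for any $n \geq 3$ and with values that do not depend on $n$.
We prove this theorem by summing one inequality about the algorithm's first decision.
The proof has a single parameter and needs no posterior probabilities, boundary cases, or outside results.
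\end{abstract}

\section{Introduction}

In the secretary problem, candidates $X_1,\ldots,X_n$ with values $v_1,\ldots,v_n>0$ appear in uniformly random order.
An algorithm learns the index and value of each candidate on arrival, and must then either hire that candidate and stop, or reject the candidate for good.
Its competitive ratio is the value hired (zero if nobody is hired) divided by $\max_i v_i$.
The classical stopping rule \cite{Lin61,Dyn63} secures an expected ratio of $1/e$.

In the learning-augmented model of Fujii and Yoshida \cite{FY24}, the algorithm also receives a prediction $\widehat v=(\widehat v_1,\ldots,\widehat v_n)$ in advance.
It is \emph{1-consistent} if its expected ratio is $1$ whenever $v=\widehat v$, and \emph{$\beta$-robust} if its expected ratio is at least $\beta$ for all $v$ and $\widehat v$.
They gave a 1-consistent algorithm with robustness $0.215$, which \cite{KDB+26} improved to $0.221$.
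Ideally, trusting correct predictions would cost nothing in the worst case.

\begin{goal}\label{goal}
Achieve 1-consistency while keeping the classical guarantee of $1/e$ as the robustness.
\end{goal}

Goal~\ref{goal} is out of reach.
Fujii and Yoshida bounded the robustness of 1-consistent algorithms by $0.348$ by solving a linear program.
Choo and Ling \cite{CL24} lowered this to $1/3+o(1)$, for every $n\geq3$ and with values independent of $n$.
Recently, Chen and Tang \cite{CT26} showed that the best robustness valid for all $n$ at once is about $0.306$, and Balkanski et al.\ \cite{BCGY26} placed it between $0.306$ and $0.307$.
These sharper upper bounds rest on a minimax analysis and on a numerically checked dual solution respectively, each combined with a reduction from values to ranks, and they do not apply at $n=3$.
The simplest earlier proof of the $1/3$ bound that we know is that of \cite{CL24}.
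It puts a prior on a table of instances, governed by three parameters, and bounds the best response to each possible first observation.

In this note, we prove the same theorem without computing a best response.
We bound the success probability on each instance by $1/3$ plus a difference of two of the algorithm's own hiring probabilities, and the differences cancel.
The ingredients have precedents.
Forcing the algorithm to hire the predicted best candidate is due to \cite{FY24}, and giving two other candidates consecutive powers of a large number is due to \cite{CL24}.
Writing a success probability through a difference of acceptance probabilities is familiar from Cover's game of guessing the larger of two numbers \cite{Cov87}; see \cite[Sections 3.3 and 3.5]{Gne16}.
Our contribution is the shorter argument obtained by combining them.
We treat $n=3$ first and then observe that the same proof covers every $n>3$.

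\begin{theorem}\label{thm:main}
Let $n=3$ and let $k\geq3$ be an integer.
There are a prediction and $k$ instances, with integer values at most $k^{k+1}$, such that every 1-consistent algorithm, deterministic or randomized, has expected competitive ratio below $\frac13+\frac1k$ on a uniformly random one of these instances.
In particular, no 1-consistent algorithm is $\left(\frac13+\frac1k\right)$-robust.
\end{theorem}

\begin{table}[htb]
\centering
\begin{tabular}{ccccccc}
\toprule
 & Prediction & $I_1$ & $I_2$ & $I_3$ & $I_4$ & $\cdots$\\
\midrule
$X_1$ & $2$ & $2$ & $2$ & $2$ & $2$ & $\cdots$\\
$X_2$ & $1$ & $k^2$ & $k^2$ & $k^4$ & $k^4$ & $\cdots$\\
$X_3$ & $1$ & $k$ & $k^3$ & $k^3$ & $k^5$ & $\cdots$\\
\bottomrule
\end{tabular}
\caption{The instances of Theorem~\ref{thm:main}. Each power of $k$ always belongs to the same candidate.}
\label{tab:instances}
\end{table}

\begin{proof}
The prediction is $(2,1,1)$.
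In instance $I_j$, for $1\leq j\leq k$, candidate $X_1$ has value $2$ and the other two have values $k^j$ and $k^{j+1}$, with the even exponent going to $X_2$ (Table~\ref{tab:instances}).
Fix a 1-consistent algorithm \ALG, and let $p_j$ be the probability that it hires the first arrival when that arrival has value $k^j$.
The value determines the candidate's index, so $p_j$ does not depend on the instance.

Say that \ALG{} \emph{wins} if it hires the best candidate.
On $I_j$, three first arrivals are equally likely.
\begin{enumerate}
\item Value $2$. So far the prediction may be correct, so 1-consistency forces \ALG{} to hire $X_1$, and it does not win.
\item Value $k^j$. \ALG{} wins with probability at most $1-p_j$.
\item Value $k^{j+1}$. \ALG{} wins with probability $p_{j+1}$.
\end{enumerate}
Hence its winning probability $w$ on a uniformly random $I_j$ satisfies
\[
w\;\leq\;\frac1k\sum_{j=1}^{k}\frac{1-p_j+p_{j+1}}{3}
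\;=\;\frac13+\frac{p_{k+1}-p_1}{3k}
\;\leq\;\frac13\left(1+\frac1k\right).
\]
When \ALG{} does not win, its ratio is at most $1/k$.
Its expected ratio is therefore at most $\frac1k+\left(1-\frac1k\right)w<\frac1k+\frac13$.
\end{proof}

Taking $k=30$ rules out Goal~\ref{goal}, as $11/30<1/e$, and letting $k$ grow gives the bound $1/3+o(1)$.

\paragraph{Extension to $n>3$.}
Give $X_4,\ldots,X_n$ true and predicted value $1$, and read ``first arrival'' as ``first arrival among $X_1,X_2,X_3$''.
Thus $p_j$ is the probability of hiring the candidate of value $k^j$, conditioned on that candidate coming first among the three.
Only added candidates can come earlier, and they look the same in every instance, so $p_j$ is still well defined.
In Case 1, everything seen up to and including $X_1$ agrees with the prediction, so \ALG{} must still hire $X_1$.
The rest of the proof is unchanged, and neither the values nor the bound depend on $n$.

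\paragraph{Could fewer instances suffice?}
The proof is now complete, but one may wonder whether a family of bounded size could replace $I_1,\ldots,I_k$.
For $n=3$ it cannot: the bound $1/3+1/k$ needs more than $k/6$ instances.
The algorithm below uses Cover's idea \cite{Cov87} of accepting larger values with larger probability.

\begin{proposition}
Let $n=3$ and $m\geq2$.
For any prediction and any $m$ instances, some 1-consistent algorithm hires a best candidate with probability at least $\frac13+\frac1{6m}$ on each of them.
\end{proposition}

\begin{proof}
Attach to each true or predicted value the index of its candidate, and use it to break ties, so that values of different candidates are never equal.
Rename the candidates so that $X_1,X_2,X_3$ have predictions $a>b>c$.
Let $f(u)=\frac12+\frac{t(u)}{2m}$, where $t(u)$ counts the instances whose maximum is at most $u$.

Hire a first arrival of value $u$ with probability $0$, $1$ or $f(u)$, according as $u<a$, $u=a$ or $u>a$.
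Hire the second arrival if it beats the first, with two exceptions:
(i) if the first two values are $c,b$, reject;
(ii) if the first two candidates are $X_1$ and $X_3$, in either order, and both are below $b$, reject with probability $1/2$.
Hire the third arrival if it is reached.
This rule is 1-consistent. (For any other prediction, simply wait for the predicted best.)

Let an instance have values $x<y<z$.
Call the orders $(y,z,x)$, $(y,x,z)$ and $(x,z,y)$ \emph{good}: they are won if the first arrival is rejected and no exception rejects $z$.

Suppose $z>a$, so that no exception rejects $z$.
The orders starting with $z$ contribute $f(z)/3$.
If $y\neq a$, a first arrival $y$ is hired with probability at most $f(z)-\frac1{2m}$, so the total is at least $\frac13+\frac1{6m}$.
If $y=a$, the order $(x,z,y)$ is won, so the total is at least $f(z)/3+\frac16\geq\frac13+\frac1{6m}$.

Suppose $z\leq a$.
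The good orders contribute $\frac12$ unless an exception rejects $z$.
Exception (ii) can do so only if $z<b$, and costs $\frac1{12}$.
Exception (i) can do so only if $z=b$, and costs $\frac16$; but then (ii) gains $\frac1{12}$ on the order $(x,y,z)$.
The total is at least $\frac5{12}\geq\frac13+\frac1{6m}$.
\end{proof}

With $f\equiv\frac12$, the same rule and analysis give at least $\frac13$ on every instance, so the constant in Theorem~\ref{thm:main} is optimal for $n=3$.

\end{document}
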